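# Minimum separating committees in the plane: the approximation exponent is 4/3 unless NP = ZPP

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum affine separating committee problem asks for the least number OPT of affine functions whose majority vote separates two finite sets. Boosting finds a committee of length $O(\mathrm{OPT}^2\ln m)$ for $m$ points. In the plane, known discrepancy bounds lower the exponent from 2 to 4/3. We prove that 4/3 is the exact threshold. Unless NP = ZPP, no polynomial-time algorithm always finds a committee of length $O(\mathrm{OPT}^{4/3-\varepsilon})$, for any fixed $\varepsilon>0$. This holds for rational points in general position, and the committee may use arbitrary lines. The main geometric fact is that an integer combination of half-planes can form one tall isolated peak while staying bounded elsewhere, but a short combination cannot do the same for many lower peaks with random signs.

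**Keywords** Affine committees · Polyhedral separability · Hardness of approximation · Geometric discrepancy

## 1 Introduction

An inconsistent system of linear inequalities may still have a *committee*: a list of vectors such that each inequality is satisfied by most of them. In classification, a committee is a majority vote of affine classifiers. Any two disjoint finite sets can be separated by such a vote (Mazurov 1971), and structural risk minimization recommends the shortest one. This is the Minimum Affine Separating Committee (MASC) problem. Its restriction to points in general position in $\mathbb R^n$ is denoted MASC-GP($n$).

The problem is NP-hard already in the plane (Khachay and Poberii 2009). Khachay (2015) raised the question of its approximability. His boosting scheme returns $O(\mathrm{OPT}^2\ln m)$ members for $m$ points. The strongest published lower bound known to us in fixed dimension is MAX-SNP-hardness (Poberii 2010), which excludes only some constant ratio.

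We determine the best power of OPT in the plane. Length $O(\mathrm{OPT}^{4/3}\ln(2\,\mathrm{OPT}))$ is attainable in polynomial time by combining known tools (Proposition 1). Our contribution is the matching lower bound: **unless NP = ZPP, length $O(\mathrm{OPT}^{4/3-\varepsilon})$ is not attainable in polynomial time for MASC-GP(2)** (Theorem 4 and Corollary 1). Equivalently, under this assumption the optimal approximation ratio is $\mathrm{OPT}^{1/3+o(1)}$.

The reduction turns a formula into a linear system and attaches narrow peaks in the plane to its output variables. A satisfying assignment switches on only a few peaks, and a short committee can draw them almost exactly. If the formula is unsatisfiable, every approximate solution switches on many peaks. The rounding errors of these peaks cannot cancel, and overcoming them requires a long committee.

Section 2 reviews earlier work, and Sect. 3 fixes the definitions. Section 4 collects known results and derives the upper bound. Section 5 presents the algebraic and geometric ingredients, and Sect. 6 gives the reduction. Open questions are in Sect. 7. The longer proofs are in the appendices.

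## 2 Related work

Hardness proofs for planar separation (Megiddo 1988; Khachay and Poberii 2009) use close pairs of oppositely labelled points to force lines through prescribed places. We use such pairs to impose linear inequalities on the multiplicities of lines.

The quadratic guarantee comes from boosting (Freund 1995). Long (2002) studied it for the abstract minimum majority problem. Alon et al. (2021) applied discrepancy theory to boosting over geometric classes.

Charikar et al. (2011) showed that several worst-case discrepancy bounds are also hardness thresholds. There the objects to be coloured are part of the input. In MASC the solver may add any lines, and polynomially more of them than the optimum uses. Controlling these extra lines is our main difficulty. We combine the Fourier method for irregularities of distribution (Beck and Chen 1987; see also Alexander 1990) with Maurey's sampling lemma.

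The algebraic part uses the local distributions of Sherali and Adams (1990), a hash tree in the spirit of Merkle (1987), and lossless expanders. Its aim resembles the hardness of list satisfiability (Barto and Kozik 2022), with lists of polynomial size. Polynomial-factor hardness has recently been proved for lattice problems (e.g., Hair and Sahai 2026); we do not use those results.

## 3 Problem statement

**Definition 1** Affine functions $f_1,\dots,f_q$, possibly repeated, form a *committee* of length $q$ separating finite sets $A$ and $B$ if more than $q/2$ of them are positive at each point of $A$, and more than $q/2$ are negative at each point of $B$.

**Problem 1** (MASC-GP(2)) Given disjoint finite sets $A,B\subset\mathbb Q^2$ with no three points of $A\cup B$ collinear, find a separating committee of the least length OPT.

Coordinates are written in binary, and $m=|A\cup B|$. We call the points of $A$ positive and those of $B$ negative.

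A small perturbation of the members preserves all correct votes. We may therefore assume that each member defines a non-vertical line avoiding $A\cup B$. Separation then means that the *score* $f=\sum_i\operatorname{sign}f_i$ is positive on $A$ and negative on $B$.

## 4 Known results

### 4.1 Discrepancy and the upper bound

**Theorem 1** (Matoušek et al. 1993; Matoušek 1999, Ch. 5) *Given a multiset of half-planes and $0<\varepsilon<1$, one can find in polynomial time a sub-multiset of size $O(\varepsilon^{-4/3}\ln(2/\varepsilon))$ that preserves, up to $\varepsilon$, the fraction of half-planes containing each point.*

**Proposition 1** *A separating committee of length $O(\mathrm{OPT}^{4/3}\ln(2\,\mathrm{OPT}))$ for planar sets can be found in polynomial time.*

*Proof* List the $D=O(m^2)$ affine classifiers that differ on $A\cup B$. By linear programming, give them non-negative weights of least total $\lambda$ so that every point has weighted margin at least 1. Then $1\le\lambda\le\mathrm{OPT}$.

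Multiply the weights by $2D$ and round down. The resulting multiset has at most $2D\lambda$ members and margin at least $D$. So at least a fraction $1/2+1/(4\lambda)$ of it is correct at each point. Apply Theorem 1 with $\varepsilon=1/(8\lambda)$. ∎

### 4.2 Expansion and covering

**Theorem 2** (Kalev and Ta-Shma 2022) *Let $p$ be prime and $15\le s+1\le N\le p$. For a polynomial $P$ over $\mathbb F_p$ of degree less than $N$, put $\Gamma_y(P)=(P(y),P'(y),\dots,P^{(s)}(y))$. For every set $\mathcal S$ of at most $L$ such polynomials,*
$$\sum_{y\in\mathbb F_p}|\Gamma_y(\mathcal S)|\ \ge\ \Big(p-\tfrac12N(s+2)(pL)^{1/(s+2)}\Big)|\mathcal S|.$$

We also use two standard covering facts.

**Property 1** (Maurey; see Pisier 1981) Let vectors $e_z$ of a Hilbert space have norms at most $E$, and let $\sum|w_z|\le W$. For each integer $d\ge1$, the vector $\sum w_ze_z$ is within $WE/\sqrt d$ of some vector $(W/d)\sum_{i=1}^d\epsilon_ie_{z_i}$ with $\epsilon_i\in\{0,\pm1\}$.

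**Property 2** (Dudley 1978) For any probability measure on the plane, the indicators of half-planes have an $\varepsilon$-net in $L^2$ of size $(2/\varepsilon)^{O(1)}$.

## 5 Sum systems and isolated peaks

### 5.1 Sum systems

A *sum system* consists of equations $u_a=u_b+u_{b'}$ in real variables. One variable $u_0$ is the *root*, and some variables are *outputs*. The *defect* of a vector is the sum of the absolute errors in all equations plus the sum of the negative parts of all variables.

**Lemma 1** *There is an absolute constant $C$ such that, for each fixed $d$, a randomized polynomial-time algorithm does the following. Given a 3-CNF formula of sufficiently large size $N$, it produces a power of two $M\ge N$ and sum systems $\Pi_1,\dots,\Pi_d$. The system $\Pi_j$ has $M^{j+1}$ outputs and at most $M^{j+C}$ variables and equations. Moreover:*

(i) *If the formula is satisfiable, $\Pi_j$ has a 0/1 solution with $u_0=1$ in which at most $M$ variables are nonzero and at most $M$ equations contain a nonzero variable.*

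(ii) *Otherwise, with probability $1-o(1)$, the following holds for all $j$. Every vector with $u_0>0$ and defect at most $u_0/M$ has at least $M^{j-1}$ outputs of value at least $u_0M^{-j-1}$.*

The proof is in Appendix 1.

### 5.2 Parameters

Let $g$ be a large absolute integer constant, and let $\ell$ be any fixed positive integer. Put
$$G=M^g,\qquad \rho=M^{2\ell},\qquad k=(G\rho)^3,\qquad q=\rho k,\qquad J=6g+16\ell,$$
so that $M^J=q^2$. A *scale* is a number $T\in\{1,4,16,\dots,\rho\}$. For each scale define
$$S=\rho/T,\quad \nu=S^{3/2},\quad k_0=k/\nu,\quad q_0=q/\nu,\quad r=G\nu,\quad H=GT^2,\quad \delta=\frac1{G^2T^2\nu}.$$
Then
$$k_0T\delta=H,\qquad q_0\delta=SH,\qquad q/r^2\le k_0T/G^2.\tag{1}$$
Define $j=j(T)$ by $M^{j+5}\le1/\delta<M^{j+6}$. We use Lemma 1 with $d=2g+4\ell$.

Constants in $O(\cdot)$ and $\lesssim$ may depend on $g$ and $\ell$. We write $a\preceq b$ if $a\le M^Cb$ for all large $M$, with $C$ **independent of $g$ and $\ell$**. Thus constants and powers of $\ln M$ are $\preceq1$. The constant $g$ is chosen much larger than all such exponents $C$.

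### 5.3 One peak and many peaks

Represent the line $y=sx+t$ by the point $z=(s,t)$. An *integer measure* is a finitely supported function $w:\mathbb R^2\to\mathbb Z$. Put
$$\|w\|=\sum_z|w(z)|,\qquad F_w(x,y)=\sum_{sx+t<y}w(s,t).$$

Fix a scale. Its *centres* are the heights $y_c=cM\delta$, where $0\le c<M^{j+4}$. Divide them into $M^{j+1}$ *groups* of $M^3$ centres. Each centre has squares
$$Z_{c,i,i'}=\{|x-i'\delta|\le\delta/10,\ \ |y-y_c-(i+\tfrac12)\delta|\le\delta/10\},\qquad 1\le i\le J,\quad i'\in\{0,1\}.$$

**Lemma 2** *For each centre $c$ and integer $1\le a\le q^2$, there is an integer measure $w$ of total weight zero, with $\|w\|=O(a)$, supported in $[1,1.1]\times[y_c,y_c+(J+1)\delta]$, such that:*

(i) *$(-1)^{i+i'}F_w\ge a$ within distance $\delta/100$ of $Z_{c,i,i'}$;*

(ii) *$F_w=0$ within that distance of the squares of other centres;*

(iii) *$|F_w(x,y)|=O(1)$ whenever $|x|\ge M\delta/2$.*

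The proof is in Appendix 2. Note that the bound in (iii) does not depend on the height $a$.

To measure a peak, fix a smooth probability density $\pi_1$ supported in $[-1/10,1/10]$, and let $\pi_\delta(x)=\pi_1(x/\delta)/\delta$. Define
$$a_1(x)=\pi_\delta(x)-\pi_\delta(x-\delta),\qquad a_2(y)=\sum_{i=1}^J(-1)^i\binom{J-1}{i-1}\pi_\delta\big(y-(i+\tfrac12)\delta\big),$$
$$\Lambda_c(w)=\iint F_w(x,y)\,a_1(x)\,a_2(y-y_c)\,dx\,dy.$$

Away from the peaks, we can control a score only on about $k$ lines. Write $\langle x\rangle=\sqrt{1+x^2}$ and $X=q^3$. Partition $[-X,X]$ into $O(k\ln X)$ intervals $I$ with rational ends and $|I|\le\inf_{y\in I}\langle y\rangle/k$. There are at least $k$ intervals. Choose a rational height in each; the horizontal line at that height is a *probe*.

For $y\in I$, let $[y]$ be the chosen height. For $|y|>X$, let $[y]=y$. Finally, introduce the finite measure
$$d\mu=\frac{dx\,dy}{\langle x\rangle(\langle x\rangle^2+y^2)}.$$

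**Definition 2** A vector of signs $(\sigma_c)$ is *cheap* if some integer measure $w$ satisfies
$$\|w\|\le Mq_0,\qquad \int_{|x|\ge M\delta}F_w(x,[y])^2\,d\mu\le MT^2,\tag{2}$$
and $\sigma_c\Lambda_c(w)\ge H$ for all centres in at least $M^{j-1}/2$ groups.

**Theorem 3** *For large $M$ and every scale, a uniformly random sign vector is cheap with probability at most $e^{-M}$.*

The proof is in Appendix 3. Informally, the peaks force a mean square error of order $H=GT^2$, far above $T^2$. A committee could try to hide this error between the probes. We show that there are far fewer ways to do so than there are sign vectors.

## 6 The approximation threshold

### 6.1 Main result

**Theorem 4** *For every $\varepsilon>0$, a randomized polynomial-time algorithm maps a 3-CNF formula of sufficiently large size $N$ to an instance of MASC-GP(2) and an integer $K\ge N$ such that:*

(i) *if the formula is satisfiable, then always $\mathrm{OPT}\le K$;*

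(ii) *otherwise, $\mathrm{OPT}>K^{4/3-\varepsilon}$ with probability at least $2/3$.*

**Corollary 1** *Unless NP = ZPP, no deterministic polynomial-time algorithm for MASC-GP(2) guarantees length $O(\mathrm{OPT}^{4/3-\varepsilon})$ for a fixed $\varepsilon>0$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Indeed, apply Theorem 4 with $\varepsilon/2$. A deterministic algorithm would place 3-SAT in coRP, which implies NP = ZPP. A randomized one would place it in BPP.

### 6.2 A system of inequalities

We first write inequalities of the form $v_1+v_2>v_3+v_4$. Each variable has a *multiplicity*. The multiplicity of an inequality is the least multiplicity of its variables.

There are three global variables: $o$ has multiplicity $Gq$, and $\tau,\tau'$ have multiplicity $Gk$. The variable $o$ plays the role of zero, and $\tau$ is a tolerance.

For each scale, write $k_0=2^L$ and introduce:

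- variables $\zeta_0,\dots,\zeta_L$, where $\zeta_i$ has multiplicity $Gk/2^i$;
- a copy of the variables of $\Pi_j$, of multiplicity $r=Gk/k_0$, with $u_0$ identified with $\zeta_L$;
- a variable $\eta_a$ of multiplicity $r$ for each output $u_a$.

Impose
$$\tau+\tau'>o+o,\qquad \zeta_0+o>\tau+\tau,\qquad \zeta_i+\tau>\zeta_{i-1}+\zeta_{i-1}.\tag{3}$$
For each equation, each variable and each output of $\Pi_j$, respectively, impose
$$u_a+\tau>u_b+u_{b'}>u_a+\tau',\qquad u_a+\tau>o+o,\qquad \eta_a+\tau>u_a+o.\tag{4}$$

Assign one group of centres to each output, and give all centres independent random signs $\sigma_c$.

### 6.3 The point sets

We construct lines and *reference points*. Each reference point $v$ will have two nearby sides, $v^+$ and $v^-$, which may receive labels.

**Plain lines.** These are distinct horizontal lines at rational heights in $[-X,X]$, of three kinds:

- the probes;
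- *reading lines*: for each scale, centre $c$ and index $i$, divide the vertical range of $Z_{c,i,0}$ into $r$ equal parts and take one line in each;
- *link lines*: four families of $r'$ lines for each inequality of multiplicity $r'$.

Let $Q$ be an integer greater than $100X$ divided by the least distance between plain lines.

**Windows.** Each scale receives $\nu$ windows. A window is a translate of $[-X,X]^2$ centred at $(Q^i,0)$, and the windows of all scales take the exponents $i=1,2,\dots$ in turn.

Inside a window we use coordinates relative to its centre. Reference points have $x\in\gamma\mathbb Z$, where $1/\gamma$ is $10q^4$ times the number of plain lines.

- On each probe, take all such points with $M\delta\le|x|\le X$. Label $v^+$ positive and $v^-$ negative.
- On each reading line of the window's scale, take all such points in the squares $Z_{c,i,i'}$. If $\sigma_c(-1)^{i+i'}=1$, label $v^-$ positive. Otherwise, label $v^+$ negative.

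**Nodes.** We use *vertical* lines $x=Q^i$ to the right of all windows, *upper* lines $y=2X+Q^i$, and *slanted* lines $x=Q^i(y-2X)$. All exponents are positive integers. Each variable receives as many vertical lines as its multiplicity.

Consider an inequality $v_1+v_2>v_3+v_4$ of multiplicity $r'$, and choose an integer $p$ for it. Take upper families $Y_0,Y_1$ whose exponents form two consecutive blocks of length $r'$ starting at $p$. Take vertical families $V_1,V_4,V_3,V_2$, in this order, whose exponents form four such blocks starting at $2p$. Let $R_0$ and $R_1$ be the slanted families with exponents in $p+(-r',r')$ and $p+2r'+(-r',r')$. Space the polynomially bounded integers $p$ so that all families are disjoint.

With link families $L_1,\dots,L_4$, form twelve comparisons:
$$v_i>L_i,\ \ V_i<L_i\quad(i=1,2),\qquad v_i<L_i,\ \ V_i>L_i\quad(i=3,4),$$
$$V_1>Y_0+R_0,\quad V_2>Y_1+R_1,\quad V_3<Y_0+R_1,\quad V_4<Y_1+R_0.\tag{5}$$
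Also form $\tau>L$ for each probe $L$, and $\eta_a<L$ for each reading line $L$ of the group of $u_a$.

Each comparison names a vertical family and a horizontal family or line. All their crossings are reference points, called *nodes*. For "$<$", label $v^+$ positive and $v^-$ negative. For "$>$", do the opposite. In the second row of (5), the slanted line through each node belongs to the indicated family.

**Labelled points.** Let $\mathcal V$ be the set of reference points. A line through two of them is a *connecting line*; all constructed lines are of this kind. Choose a rational vector $e$ with $1/2\le|e|\le1$ that is parallel to no connecting line.

Choose $\theta>0$, of polynomial bit length, so small that:

- $10\sqrt\theta$ is less than $\gamma/100$, every nonzero distance from a reference point to a connecting line, and the sine of every angle between $e$ and a connecting line;
- for $\epsilon\le\theta$, a line within $\theta\epsilon$ of two reference points stays within $\sqrt\theta\,\epsilon$ of their connecting line, throughout a disc containing the unit neighbourhood of $\mathcal V$.

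Put $\epsilon_i=(\theta/2)^i$ for $1\le i\le q|\mathcal V|+1$. A labelled side $v^\pm$ contributes all points $v\pm\epsilon_ie$ with that label. Move these points one at a time, each by at most $\theta\epsilon_i$, so that no three are collinear. This defines $A$ and $B$ in polynomial time.

**Lemma 3** *If the formula is satisfiable, then $\mathrm{OPT}\preceq Gk$.*

**Lemma 4** *Suppose that the conclusion of Lemma 1(ii) holds and that the chosen signs are not cheap at any scale. Then $\mathrm{OPT}>q$.*

These lemmas are proved in Appendices 4 and 5. To deduce Theorem 4, take $K=M^CGk=M^{6\ell+4g+C}$, with $C$ from Lemma 3. Since $q=M^{8\ell+3g}$, we have $q\ge K^{4/3-\varepsilon}$ for large $\ell$. For an unsatisfiable formula, the hypotheses of Lemma 4 hold with probability $1-o(1)$, by Lemma 1 and Theorem 3.

## 7 Conclusions and future work

Unless NP = ZPP, maximizing the margin and rounding by discrepancy gives the best possible power of OPT in the plane. Table 1 compares the bounds.

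**Table 1** Committee lengths for MASC-GP(2)

| Source | Length | In polynomial time |
|---|---|---|
| Khachay (2015) | $O(\mathrm{OPT}^2\ln m)$ | attainable |
| Poberii (2010) | $(1+c)\mathrm{OPT}$, some $c>0$ | unattainable unless P = NP |
| Proposition 1, from known tools | $O(\mathrm{OPT}^{4/3}\ln(2\,\mathrm{OPT}))$ | attainable |
| Corollary 1 | $O(\mathrm{OPT}^{4/3-\varepsilon})$ | unattainable unless NP = ZPP |

The following questions are not settled here.

(i) In $\mathbb R^n$, discrepancy suggests the exponent $2n/(n+1)$. Lemma 2 is specific to the plane, and we do not prove this threshold for $n\ge3$.

(ii) Our result is sharp in terms of OPT. In terms of $m$, Proposition 1 and Mazurov's linear bound give ratio $m^{1/4+o(1)}$. Our instances have too many points to show that this ratio is optimal.

(iii) An explicit choice of the signs in Theorem 3 is the main obstacle to a deterministic reduction.

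## Appendix 1: Proof of Lemma 1

We may assume that the formula has $N$ variables $x_0,\dots,x_{N-1}$ and at most $N$ clauses, with $N$ a power of two. Put $\eta=N^{-4}$, $N_1=N^{100}$ and $M=(8N_1)^{d+1}$.

**Fingerprints.** Choose a prime $p\in[N^{12},2N^{12}]$. Let $s\ge14$ be least with $p^{s+2}\ge(3pM)^2$. Then $s=O(1)$ and $p^{s+1}\le M^{15}$. By Theorem 2, a set $\mathcal S$ of at most $3M$ polynomials has, on average over $y$, at least $(1-\eta)|\mathcal S|$ images under $\Gamma_y$.

Hence any distribution on $3M$ polynomials can be recovered from some $\Gamma_y$ with error probability at most $\eta$. To see this, order the polynomials by decreasing probability and decode each image to its first preimage. On average, at most a fraction $\eta$ of every initial segment is lost. Summation by parts gives the claim.

Take a balanced binary tree on the Boolean variables. Our *symbols* are the $x_i$ and the fingerprints
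$$z_{v,y}=\Gamma_y\Big(\sum_{i\text{ below }v}x_i\,Y^i\Big),$$
for tree vertices $v$ and $y\in\mathbb F_p$. They are subject to the clauses, the defining relations at the leaves, and $z_{v,y}=z_{a,y}+z_{b,y}$ when $v$ has children $a,b$.

**The basic system.** A *frame* is a set of at most five symbols. Introduce a variable for each frame and each assignment to it that satisfies all constraints contained in the frame. The variable of the empty frame is the root. Require that summing out one symbol of a frame gives the variables of the smaller frame.

Identify the assignments to each two-symbol frame with elements of a set $\mathcal A$ of size $M^{30}$. Choose independent random maps $h_1,\dots,h_N:\mathcal A\to\{1,\dots,M\}$. With probability $1-o(1)$,
$$\Big|\bigcap_i h_i^{-1}(Z_i)\Big|<3M\quad\text{whenever all }|Z_i|\le M/2.\tag{6}$$
Indeed, the failure probability is at most $2^{NM}(|\mathcal A|2^{-N})^{3M}$. For each two-symbol frame, each $i$ and each value of $h_i$, introduce an output equal to the sum of the frame's variables with that value.

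Implement each sum by a balanced binary tree of equations. If a sum has fewer than two terms, pad it with fresh variables satisfying $u=u+u$.

The system has size at most $M^{80}$ and at most $N_1M$ outputs. A satisfying assignment gives a 0/1 solution with one nonzero variable per frame and $O(\ln M)$ per nonzero sum. It thus has at most $N_1$ nonzero variables, and they occur in at most $N_1$ equations.

**Claim.** *Suppose that the formula is unsatisfiable and (6) holds. If the root is 1 and the defect is at most $1/N_1$, then at least $M/4$ outputs are at least $1/(N_1M)$.*

Replace negative frame variables by zero and normalize. Every frame now carries a probability distribution, and common marginals agree up to $O(1/N_1)$ in total variation. Suppose first that each two-symbol distribution has all but $\eta$ of its mass on at most $3M$ assignments.

For each vertex $v$, we construct a symbol $t_v$ and a map $d_v$ from its values to assignments of the Boolean variables below $v$. The requirement is as follows. If $u$ is one of these Boolean variables or one of the $z_{v,y}$, then $u$ disagrees with the value computed from $d_v(t_v)$ with probability at most $e_h$, where $h$ is the height of $v$. At a leaf, take $t_v=x_i$ and $e_0=0$.

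Let $v$ have children $a,b$, and put $W=(d_a(t_a),d_b(t_b))$. Each relevant $u$ disagrees with its value on $W$ with probability at most $2e_{h-1}+O(\eta)$. For $u=z_{v,y}$, this follows from the frame $\{t_a,t_b,z_{a,y},z_{b,y},u\}$.

Up to mass $\eta$, the string $W$ takes at most $3M$ values. So, for some $y$, a map $d_v$ recovers $W$ from its fingerprint with error $O(\eta)$. Set $t_v=z_{v,y}$. Then $d_v(t_v)\ne W$ with probability at most $2e_{h-1}+O(\eta)$. The frame $\{t_a,t_b,t_v,u\}$ gives
$$e_h\le4e_{h-1}+O(\eta).$$

At the top of the tree the error is $O(N^2\eta)$. The frame consisting of the top symbol and the variables of a clause shows that the decoded assignment violates this clause with probability $O(N^2\eta)$. The expected number of violated clauses is $O(N^3\eta)<1$, a contradiction.

Thus some two-symbol distribution has mass greater than $\eta$ outside every set of $3M$ assignments. Let $Z_i$ consist of the values of $h_i$ with probability at least $\eta/(NM)$ under this distribution. The mass outside $\bigcap h_i^{-1}(Z_i)$ is at most $\eta$, so (6) gives $|Z_i|>M/2$ for some $i$. The corresponding outputs differ from these probabilities by $O(1/N_1)$ in total. This proves the claim.

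**Composition.** Let $\Pi_1$ be the basic system. To obtain $\Pi_{j+1}$, make each output of $\Pi_j$ the root of a fresh basic system. The outputs of these copies are the new outputs.

There are at most $(N_1M)^j\le M^{j+1}$ outputs in $\Pi_j$. After all systems are built, add unused outputs to reach equality. The size bound and (i) follow, since $jN_1^j\le M$.

For (ii), normalize $u_0=1$. We show by induction that at least $(M/8)^i$ outputs of level $i$ are at least $(N_1M)^{-i}$. The defects of all basic copies sum to at most $2/M$. So at most $2N_1(N_1M)^i/M\le\frac12(M/8)^i$ of these outputs have a copy whose defect exceeds $1/N_1$ times its root. Apply the claim to the others to complete the induction.

Finally, $(M/8)^j\ge M^{j-1}$ and $(N_1M)^{-j}\ge M^{-j-1}$. ∎

## Appendix 2: Proof of Lemma 2

Fix a smooth distribution function $P$ whose density is supported in $[1,1.1]$, and take slopes $s_1,\dots,s_a$ at equally spaced quantiles. For each slope and each $0\le l\le J+1$, give the line with intercept $y_c+l\delta$ the weight $(-1)^l\binom{J+1}l$.

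At a point near $Z_{c,i,i'}$, exactly the lines with $l\le i-i'$ pass below. Therefore
$$F_w=a(-1)^{i-i'}\binom J{i-i'},$$
which gives (i). Near the squares of another centre, all lines pass on the same side, which gives (ii).

For $x>0$, the number of lines of index $l$ below $(x,y)$ is $aP((y-y_c-l\delta)/x)+O(1)$. For $x<0$, replace $P$ by $1-P$. Thus $F_w$ is $a$ times a difference of $P$ of order $J+1$ and step $\delta/|x|$, up to sign and an error $O(1)$. For $|x|\ge M\delta/2$, this is $O(aM^{-J-1})+O(1)=O(1)$. ∎

## Appendix 3: Proof of Theorem 3

Put $\kappa=H\delta=1/(G\nu)$ and $\Omega=\sqrt G\,S/\delta$. The definitions give
$$T^2\delta=\frac\kappa G,\qquad (q_0\delta^2)^4\le\frac\kappa G,\qquad \frac{q_0\delta}\Omega=\frac\kappa{\sqrt G},\qquad \frac{q_0^2\,\delta\Omega}{k^2}=\frac\kappa{\sqrt G\,\delta}.\tag{7}$$

We work in the $(s,t)$-plane. Let $b$ be the indicator of the disc of radius $h=\delta/M$ about the origin. For an integer measure $w$, the convolution $w*b$ is integer-valued. Put
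$$\mathcal Z=[-M,M]^2,\qquad \mathcal R_c=[-M,M]\times[y_c-3M\delta,\ y_c+3M\delta].$$
The rectangles $\mathcal R_c$ lie in $\mathcal Z$ and have bounded overlap. Throughout, $\|w\|\le2Mq_0$.

**Step 1: a peak forces nonzero disc counts.** We show that
$$|\Lambda_c(w)|\ge H\quad\Longrightarrow\quad H\delta^2\preceq\int_{\mathcal R_c}|w*b|.\tag{8}$$

We have $\Lambda_c(w)=\sum_zw(z)\psi(z)$, where
$$\psi(s,t)=\int a_1(x)\,a_3(sx+t-y_c)\,dx,\qquad a_3(u)=\int_u^\infty a_2.$$
The function $a_2$ is a finite difference of order $J-1$. Hence $a_3$ is $O(1)$, is supported in $[0,(J+1)\delta]$, and is orthogonal to polynomials of degree at most $J-3$. Consequently:

- $\psi=O(1)$, and its derivatives of order $J$ are $O(\delta^{-J})$;
- $\psi$ vanishes unless $|t-y_c|\le(J+1+1.1|s|)\delta$;
- $\psi=O(|s|^{1-J})$ for $|s|\ge1$.

For the last bound, substitute $u=sx+t-y_c$ and apply Taylor's formula to $a_1$.

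Let $\mathcal T$ denote averaging over discs of radius $h$, and put $\psi_1=\sum_{i<J}(I-\mathcal T)^i\psi$. Then
$$\psi=\mathcal T\psi_1+(I-\mathcal T)^J\psi=\mathcal T\psi_1+O(M^{-J}).$$
The function $\psi_1$ is $O(1)$ on $\mathcal R_c$ and $O(M^{1-J})$ elsewhere. Therefore
$$|\Lambda_c(w)|\lesssim h^{-2}\int_{\mathcal R_c}|w*b|+\|w\|M^{1-J}.$$
The last term is $o(1)$, and (8) follows.

**Step 2: splitting the disc.** Let $\xi=(\alpha,\beta)$ be the frequency dual to $(s,t)$. Fix a smooth even function $\chi$ equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put
$$\chi_1=\chi(|\xi|/\Omega),\qquad \chi_2=\chi\Big(\frac{\alpha}{M\langle\delta\beta\rangle}\Big).$$
Write $b=b_1+b_2+b_3$, where
$$\hat b_1=\hat b\chi_1\chi_2,\qquad \hat b_2=\hat b\chi_1(1-\chi_2),\qquad \hat b_3=\hat b(1-\chi_1).$$
The part $b_1$ corresponds to the strip $|x|<M\delta$, about which (2) says nothing. We use the standard bounds for the transform of a disc:
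$$|\nabla^i\hat b(\xi)|\lesssim\delta^{2+i}(1+\delta|\xi|)^{-3/2},\qquad i=0,1,2.\tag{9}$$

Translation by $u$ changes $b$ by $O(h|u|)$ in $L^1$. Thus $\|b_3\|_1\lesssim\delta/\Omega$, and (7) gives
$$\|w*b_3\|_1\preceq\kappa/\sqrt G.\tag{10}$$

For fixed $\beta$, the support of $\hat b_1$ has length $O(M\langle\delta\beta\rangle)$. Each derivative of $\hat b_1$ in $\beta$ contributes a factor $O(\delta)$. By the Hausdorff–Young inequality,
$$\big\|(1+(t/\delta)^2)b_1\big\|_4\lesssim\delta^2\Big(\int_{|\beta|\le2\Omega}\frac{M\,d\beta}{\langle\delta\beta\rangle}\Big)^{3/4}\preceq\delta^{5/4}.$$
The triangle inequality now gives $\|w*b_1\|_{L^4(\mathcal R_c)}\preceq\delta^{5/4}m_c(w)$, where
$$m_c(w)=\sum_{s,t}\frac{|w(s,t)|}{1+((t-y_c)/(M\delta))^2},\qquad \sum_cm_c(w)\lesssim\|w\|.$$
By (7),
$$m_c(w)\preceq q_0\delta\quad\Longrightarrow\quad\int_{\mathcal R_c}|w*b_1|^4\preceq\delta\kappa/G.\tag{11}$$

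**Step 3: recovering $w*b_2$ from the probes.** Let $\varphi$ be a real unit vector of $L^2(\mathcal Z)$. In this step put $\psi=\varphi*b_2$ and $\mathcal G=|\hat\psi|+|\nabla\hat\psi|$. The transform $\hat\psi$ is smooth and is supported where $1\le|\xi|\le2\Omega$ and $|\alpha|\ge M\delta|\beta|$. From (9) and $\|\nabla\hat\varphi\|_2\lesssim M$,
$$\int|\xi|^3\mathcal G^2\,d\xi\preceq\delta.\tag{12}$$

Substituting $\alpha=x\beta$ in the inversion formula gives
$$\psi(s,t)=\int U_x(sx+t)\,dx,\qquad U_x(y)=\frac1{4\pi^2}\int|\beta|\,\hat\psi(x\beta,\beta)\,e^{i\beta y}\,d\beta.$$
Set $\Phi(x,y)=-U_x'(y)$. This function vanishes for $|x|<M\delta$, and
$$\int(w*b_2)\varphi=\sum_zw(z)\psi(z)=\iint F_w\Phi\,dx\,dy.\tag{13}$$

On the support of the integrand, $|\beta|\langle x\rangle=|\xi|\ge1$. Hence the $\beta$-derivative of $\beta|\beta|\hat\psi(x\beta,\beta)$ is $O(\beta^2\langle x\rangle\mathcal G)$. Plancherel's theorem in $y$ and (12) give
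$$\iint\langle x\rangle(\langle x\rangle^2+y^2)\Phi^2\,dx\,dy\lesssim\iint\langle x\rangle^3\beta^4\mathcal G(x\beta,\beta)^2\,d\beta\,dx\preceq\delta.\tag{14}$$
The same derivative bound, Cauchy–Schwarz and (12) give
$$\int\sup_y\big(\langle y\rangle|\Phi(x,y)|\big)\,dx\lesssim\int_{|\xi|\le2\Omega}|\xi|\,\mathcal G\,d\xi\preceq\sqrt{\delta\Omega}.\tag{15}$$

Let $F_z$ be the indicator of the half-plane above the line $z$. Define $e_z\in L^2(\mathcal Z)$ by
$$\int e_z\varphi=\iint\big(F_z(x,y)-F_z(x,[y])\big)\Phi(x,y)\,dx\,dy.$$
For each $x$, the difference in parentheses is supported in one interval of the probe partition. Therefore (15) yields
$$\|e_z\|_2\preceq\sqrt{\delta\Omega}/k\quad\text{for every line }z.\tag{16}$$

If $w$ satisfies (2), then (13), (14) and Cauchy–Schwarz show that
$$\Big\|w*b_2-\sum_zw(z)e_z\Big\|_{L^2(\mathcal Z)}^2\preceq T^2\delta=\kappa/G.\tag{17}$$

**Step 4: there are few possible errors.** Apply Property 2 to the normalized sum of $\mu$ and its image under $(x,y)\mapsto(x,[y])$. By (14), the vectors $e_z$ have a $q^{-3}$-net of size $q^{O(1)}$.

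Now apply Property 1 with $W=Mq_0$ and $d=\lceil G^{-1/4}/\delta\rceil$. By (16) and (7), the squared error is $\preceq\kappa G^{-1/4}$. Replacing the sampled vectors by net points preserves this bound.

We obtain a set $\mathcal E\subset L^2(\mathcal Z)$, independent of the signs, such that every $w$ satisfying (2) has
$$\|w*b_2-E\|^2_{L^2(\mathcal Z)}\preceq\kappa G^{-1/4}\quad\text{for some }E\in\mathcal E.\tag{18}$$
Moreover, $\ln|\mathcal E|\preceq G^{-1/4}/\delta$. For large $g$, this gives $\ln|\mathcal E|\le M^{j+1}$.

**Step 5: counting sign vectors.** For each cheap $\sigma$, fix a witness $w$, the union $\mathcal U$ of its groups from Definition 2, and an element $E$ satisfying (18). Call $(\mathcal U,E)$ the *type* of $\sigma$. We have $|\mathcal U|\ge M^{j+2}/2$, so $1/\delta\preceq|\mathcal U|$.

We claim that two vectors of the same type differ on fewer than $|\mathcal U|/4$ centres of $\mathcal U$. Suppose not, and let $v$ be the difference of their witnesses. It is an integer measure with $|\Lambda_c(v)|\ge2H$ at $|\mathcal U|/4$ or more centres. At least half of these have $m_c(v)\preceq q_0\delta$. Let $\mathcal R$ be the union of their rectangles. By (8),
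$$\kappa\preceq\int_{\mathcal R}|v*b|.\tag{19}$$

If an integer $D$ equals $D_1+D_2+D_3$, then
$$|D|\le81D_1^4+9D_2^2+3|D_3|,$$
because some summand has absolute value at least $|D|/3$. Apply this to $v*b$. Bounds (11), (18) and (10) give
$$\int_{\mathcal R}|v*b|\preceq\kappa\,(G^{-1}+G^{-1/4}+G^{-1/2}).$$
For large $g$, this contradicts (19), and the claim follows.

By Hoeffding's inequality, each type therefore has probability at most $e^{-|\mathcal U|/8}$. There are at most $2^{M^{j+1}}|\mathcal E|$ types. The probability of being cheap is at most
$$\exp(2M^{j+1}-M^{j+2}/16)\le e^{-M}.\qquad∎$$

## Appendix 4: Proof of Lemma 3

Put $U=M^5$ and assign
$$o=0,\qquad\tau=2U,\qquad\tau'=-U,\qquad\zeta_i=5U2^i.$$
At each scale, let $(u_a)$ be $5Uk_0$ times the solution of Lemma 1(i), and let $\eta_a=u_a-U$. Every inequality in (3) and (4) holds with margin at least $U$.

Give all lines of a family the same *value*. The family of a variable takes the value of that variable. In (5), take
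$$L_i=v_i-2,\ \ V_i=v_i-4\quad(i=1,2),\qquad L_i=v_i+2,\ \ V_i=v_i+4\quad(i=3,4),$$
$$Y_0=0,\qquad R_0=V_1-2,\qquad R_1=V_3+2,\qquad Y_1=V_4-R_0+2.$$
Give the probes value $U$ and the reading lines of $u_a$ value $\eta_a+2$. All values are even, and all comparisons hold.

Let $\omega(L)$ be the value of a non-vertical line $L$, and minus the value of a vertical one. Let $d_L$ be the signed distance to $L$, increasing along $e$. For each constructed line, add to the score
$$\frac{\omega(L)}2\Big(2\operatorname{sign}d_L-\operatorname{sign}(d_L-\sqrt\theta)-\operatorname{sign}(d_L+\sqrt\theta)\Big).$$
This uses $2|\omega(L)|$ members. It contributes $\pm\omega(L)$ at $v^\pm$ for $v\in L$, and zero at all other labelled points.

Call a centre *active* if its output is nonzero. In each window, add $2\sigma_cF_w$ for every active centre of its scale, with $w$ from Lemma 2 and $a=5Uk_0$. Since $w$ has total weight zero, $2F_w$ is a sum of $\|w\|$ signs of affine functions.

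These functions vanish in other windows and at all nodes. Indeed, their lines have slopes in $[1,1.1]$, the windows are far apart, and all nodes satisfy $y\le2X+x/Q$. So all lines of one peak pass on the same side of any such point.

We check the labels.

- At a node, the score has the required signs because its comparison holds.
- On a probe, the at most $M^4$ active peaks contribute $O(M^4)<U$.
- In a square $Z_{c,i,i'}$, the peak contribution times $\sigma_c(-1)^{i+i'}$ is at least $2u_a$. This exceeds $\omega(L)=u_a-U+2$, as both labelling rules require.

It remains to count members. At one scale:

- the peaks cost $\preceq\nu k_0=k$;
- each of the $O(\ln M)$ inequalities (3), with its variables, costs $\preceq Gk$;
- the $\preceq1$ inequalities (4) and groups that involve a nonzero $u_a$ cost $\preceq rk_0=Gk$;
- the remaining inequalities and groups number $\preceq1/\delta$ and cost $\preceq r/\delta\le k$.

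The probes cost $\preceq k$, and there are $O(\ln M)$ scales. Hence $\mathrm{OPT}\preceq Gk$. ∎

## Appendix 5: Proof of Lemma 4

Suppose that a committee of length at most $q$ separates $A$ and $B$. We show that the signs of some scale are cheap.

**Step 1: weights of lines.** The intervals $(\theta\epsilon_i,2\epsilon_i]$ are disjoint. So one of them contains no distance between a member's line and a reference point. Fix this index, write $\epsilon=\epsilon_i$, and let $v^\pm$ denote the labelled points with this index.

A member is *close* to $v$ if its line is within $\theta\epsilon$ of $v$. Otherwise, it has the same sign at $v$ and $v^\pm$.

Suppose a member is close to two reference points with connecting line $L$. By the choice of $\theta$, it is then close to exactly the reference points on $L$, and it separates their two sides. We say that it is *attached* to $L$.

Let $\omega(L)$ be the number of attached members that increase along $e$, minus the number that decrease. Define the value of $L$ as $\omega(L)$, with the sign reversed for vertical lines. From now on, each variable denotes the average value of its family. Since $\sum|\omega(L)|\le q$,
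$$|o|\le1/G,\qquad|\tau|\le\rho.$$

**Step 2: the inequalities hold approximately.** The *own lines* of a node are its vertical and horizontal lines and, for a node on an upper line, its slanted line.

A line that is neither vertical nor horizontal contains at most two nodes on plain lines. For three such nodes with $x_1<x_2<x_3$, we would have
$$\frac{y_3-y_2}{y_2-y_1}=\frac{x_3-x_2}{x_2-x_1}\ge Q/2,\tag{20}$$
contrary to the choice of $Q$.

If such a line contains three nodes on upper lines, it is their slanted line. To see this, measure heights from $2X$, so that all coordinates are powers of $Q$. Collinearity gives
$$x_1y_2+x_2y_3+x_3y_1=x_2y_1+x_3y_2+x_1y_3.$$
By uniqueness of base-$Q$ expansions, $x_1y_2$ equals a term on the right. The $x_i$ are distinct and so are the $y_i$. Hence $x_1y_2=x_2y_1$.

Thus each member is close to at most four nodes without being attached to one of their own lines. Subtract the scores at the two sides of each node. The values of its own lines then satisfy its comparison up to an error, and these errors sum to at most $4q$.

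Average each comparison in (5) over its nodes, and add the twelve results. All auxiliary families cancel. In particular, each $R_i$ has the same distribution of exponents in both of its comparisons. Each comparison of an inequality $I$ of multiplicity $r_I$ has at least $r_I^2$ nodes. So the violations $\Delta_I=\max(0,v_3+v_4-v_1-v_2)$ satisfy
$$\sum_Ir_I^2\Delta_I\le4q.\tag{21}$$

Similarly, there are errors $\Delta_L\ge0$ with
$$\omega(L)\le\tau+\Delta_L\ \text{ for probes},\qquad\sum\Delta_L\le4q/(Gk),\tag{22}$$
$$\omega(L)\ge\eta_a-\Delta_L\ \text{ for reading lines of a given scale},\qquad\sum\Delta_L\le4q/r.\tag{23}$$

**Step 3: many outputs are large.** Each probe has more than $q$ reference points in a window, and a member not attached to it is close to at most one of them. The labels at a remaining point give $\omega(L)\ge1$. Averaging (22) shows that $\tau\ge1/2$. Fix a scale with $T/4\le\tau\le T$.

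The chain (3) and bound (21) give
$$u_0-\tau\ \ge\ k_0\Big(\tau-|o|-\sum_{i=0}^{\log_2k_0}\frac{4q\,2^i}{(Gk)^2}\Big)\ \ge\ k_0\Big(\frac T4-\frac1G-\frac{8T}{G^2}\Big).$$
Hence $u_0\ge k_0T/8$. The first inequality of (3) gives $\tau'\ge-T-1$. By (4), (21) and (1), the defect of $(u_a)$ is
$$\preceq T/\delta+q/r^2\le2k_0T/G.$$
For large $g$, the defect is therefore at most $u_0/M$. By Lemma 1(ii), at least $M^{j-1}$ outputs satisfy
$$u_a\ge k_0TM^{-j-1}/8\ge M^4H/8.\tag{24}$$

**Step 4: choosing a window.** Call a member *free* if it is not attached to a plain line. A free member is *relevant* to a window if it crosses a plain line at a local abscissa in $[-X,X]$.

No member is relevant to three windows, since three such crossings would again satisfy (20). So one of the $\nu$ windows of our scale has at most $2q_0$ relevant members. Work in this window, and let $f_*$ be their total score.

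Mark the abscissas where a free member crosses a plain line or is close to a reference point on it. There are at most $2q$ marks per plain line. Call $x\in[-X,X]$ *good* if it is farther than $\gamma$ from every mark. The other abscissas have total length at most $q^{-3}$.

Let $L$ be a plain line at height $y_L$. If $x$ is good and $v\in L$ is a reference point of the window within $\gamma$ of $(x,y_L)$, then
$$f(v^\pm)=f_*(x,y_L)+C_L\pm\omega(L).\tag{25}$$
Here $C_L$ collects the members that are neither relevant nor attached to $L$. It does not depend on $x$.

Fix a good $x_0\in[M\delta,X]$. Off finitely many lines,
$$f_*(x,y)-f_*(x_0,y)=F_w(x,y)$$
for an integer measure with $\|w\|\le8q_0$. Each relevant member contributes its own line and one horizontal line, with opposite weights $\pm2$. None of these horizontal lines is plain, because $x_0$ is good.

**Step 5: this measure is a witness.** On a probe, the labels, (25) and (22) give
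$$|F_w(x,y_L)|\le2\omega(L)\le2T+2\Delta_L$$
for good $x$ with $|x|\ge M\delta$. The strip belonging to one probe has $\mu$-measure $O(1/k)$. The points outside the window or with a bad abscissa have $\mu$-measure $O(q^{-3}\ln q)$, and $|F_w|\le8q$ everywhere. Hence
$$\int_{|x|\ge M\delta}F_w(x,[y])^2\,d\mu\lesssim T^2+\frac1k\Big(\frac{4q}{Gk}\Big)^2+1\lesssim T^2.$$
This proves (2).

Next let $L$ be a reading line through $Z_{c,i,0}$. For good $x$ with $(x,y_L)\in Z_{c,i,i'}$, the labels and (25) give
$$\sigma_c(-1)^{i+i'}\big(f_*(x,y_L)+C_L\big)>\omega(L).$$
Average over each of the two squares and add. The constants cancel, leaving
$$\sigma_c(-1)^i\int F_w(x,y_L)\,a_1(x)\,dx\ge2\omega(L)-O(q^{-2}/\delta).\tag{26}$$

In $\Lambda_c(w)$, replace the argument $y$ of $F_w$ by the height of the reading line in its subinterval. For a single line and a fixed $x$, this changes the indicator on at most one subinterval, of length $\delta/(5r)$. Since $|a_2|\lesssim1/\delta$, the resulting absolute errors, summed over all centres, are $O(q_0/r)$.

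By (4), we have $\eta_a\ge u_a-2T$ up to the violation of one inequality. Combining this with (26), (23) and (21), we obtain for each centre $c$ in the group of $u_a$
$$\sigma_c\Lambda_c(w)\ge2^J(u_a-2T)-\Delta_c,$$
where $\Delta_c\ge0$ and, by (1),
$$\sum_c\Delta_c\preceq\frac q{r^2}+\frac{q_0}r+1\lesssim\frac H{G\delta}.$$

For large $g$, fewer than $M^{j-1}/2$ centres have $\Delta_c>H$. By (24), at least $M^{j-1}/2$ groups therefore satisfy $\sigma_c\Lambda_c(w)\ge H$ at all their centres. So the signs are cheap, contrary to the hypothesis. ∎

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 115–136.

Alon, N., Gonen, A., Hazan, E., & Moran, S. (2021). Boosting simple learners. In *Proceedings of STOC 2021*. arXiv:2001.11704.

Barto, L., & Kozik, M. (2022). Combinatorial gap theorem and reductions between promise CSPs. In *Proceedings of SODA 2022*.

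Beck, J., & Chen, W. W. L. (1987). *Irregularities of distribution*. Cambridge University Press.

Charikar, M., Newman, A., & Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. In *Proceedings of SODA 2011*.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6, 899–929.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 256–285.

Hair, I. M., & Sahai, A. (2026). Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529.

Kalev, I., & Ta-Shma, A. (2022). Unbalanced expanders from multiplicity codes. In *Proceedings of APPROX/RANDOM 2022*.

Khachay, M. (2015). Committee polyhedral separability: complexity and polynomial approximation. *Machine Learning*, 101, 231–251.

Khachay, M., & Poberii, M. (2009). Complexity and approximability of committee polyhedral separability of sets in general position. *Informatica*, 20(2), 217–234.

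Long, P. M. (2002). Minimum majority classification and boosting. In *Proceedings of AAAI 2002*.

Matoušek, J. (1999). *Geometric discrepancy*. Springer.

Matoušek, J., Welzl, E., & Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 455–466.

Mazurov, V. (1971). Committees of inequalities systems and the pattern recognition problem. *Kibernetika*, 3, 140–146.

Megiddo, N. (1988). On the complexity of polyhedral separability. *Discrete and Computational Geometry*, 3, 325–337.

Merkle, R. C. (1987). A digital signature based on a conventional encryption function. In *Proceedings of CRYPTO 1987*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Poberii, M. I. (2010). On the belonging of the problems MIN-PC and MASC-GP($n$) to the class of MAX-SNP-hard problems. *Trudy Instituta Matematiki i Mekhaniki UrO RAN*, 16(3), 210–216.

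Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 411–430.
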